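# Random forest weighted neural networks meet least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The random forest weighted neural network of Qiu, Xu and Yu minimizes a loss that sums over pairs of observations, and its nearly minimax rate was derived from the theory of $U$-processes. This article gives a short proof of that result. Although each term of the loss involves two observations, it evaluates the network at only one of them. The estimator is therefore a weighted least squares fit, and all dependence between pairs is carried by $n$ numbers that do not involve the fitted network. A scalar concentration bound and one symmetrization complete the statistical argument, with no Hoeffding decomposition, $U$-process inequality, chaining or localization. We obtain the original bounds for the same networks, with better dependence on the confidence level and the number of trees. The method also gives the minimax rate, with no logarithmic factor, for a forest of any size.

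**Keywords:** least squares, Mondrian forests, neural networks, nonparametric regression, oracle inequality

## 1 Introduction

A random forest (Breiman, 2001) defines a similarity between two inputs, namely the fraction of trees that put them in the same leaf. Lin and Jeon (2006) and Scornet (2016) developed this kernel view of forests. It is particularly tractable for the Mondrian forests of Lakshminarayanan et al. (2014). Balog et al. (2016) identified their mean kernel as the Laplace kernel, and Mourtada et al. (2020) found the law of their cells and proved minimax rates.

Least squares over deep ReLU networks also has a developed theory. Shen et al. (2020) bounded the approximation error in terms of width and depth, and Bartlett et al. (2019) counted the sign patterns that a network can produce. Schmidt-Hieber (2020) and Jiao et al. (2023) reached the optimal rate of Stone (1982) up to logarithmic factors. For networks with bounded weights, Ou and Bölcskei (2024) removed these factors in the univariate Lipschitz case, and Nagler (2026) removed them for general Hölder classes.

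Qiu et al. (2024) joined the two methods by adding to the squared loss a pairwise term weighted by a forest kernel. Their main result, Theorem 3 with its Corollary 2, is a fast rate for this random forest weighted neural network (RWN). Their proof, the only one we know, is described in their Section 3.2 and has four stages. The forest kernel is replaced by its mean, uniformly over the networks. The resulting $U$-statistic is split by the Hoeffding decomposition. Its degenerate part is bounded by an exponential inequality for $U$-processes. Its linear part is handled by local Rademacher complexities and a fixed point equation. The last three stages parallel the treatment of general pairwise losses by Clémençon et al. (2008).

This article replaces all four stages by using the special form of the RWN loss. We collect the terms that contain each fitted value $f(X_i)$ and regard the pairwise part as a perturbation of the $i$th response. An inequality of the form $2uv\le u^2+v^2$ then separates the perturbation from the network before any supremum is taken. What remains is ordinary least squares, which we treat from scratch. Three substantive results are quoted: McDiarmid's inequality, the approximation theorem of Shen et al. (2020), and the counting bound of Bartlett et al. (2019). The last two are deterministic facts about networks, and they are the origin of the architecture and the complexity term in the original statement. No result of Qiu et al. (2024) is used.

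The individual devices have precedents. Regression on estimated responses has been studied by Kennedy (2023) and Xia and Wainwright (2024), among others, and Bos and Schmidt-Hieber (2023) fit networks to responses built from kernel averages. Our symmetrization is the offset argument of Liang et al. (2015), and inequalities of that type go back to Lee et al. (1996). What we contribute is the reduction that makes these tools sufficient for RWN.

Section 2 rewrites the objective, and Section 3 derives the fast rate. Section 4 removes the logarithm and the condition on the number of trees. Section 5 comments on the scope of the argument. Complete proofs appear in the supplementary material that follows it.

## 2 Methods

### 2.1 Notations

Let $(X_i,Y_i)$, $i=1,\ldots,n$, with $n\ge2$, and $(X',Y')$ be independent copies of $(X,Y)\in[0,1]^p\times\mathbb R$. Put $f^*(x)=\mathbb E(Y\mid X=x)$ and $\varepsilon_i=Y_i-f^*(X_i)$. We write $\|\cdot\|$ for the norm of $L_2(\mathbb P_X)$ and $\sigma(u)=\max\{u,0\}$.

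For $N,U\in\mathbb N^+$, set
$$
\mathcal W=12\max\{p\lfloor N^{1/p}\rfloor,N+1\},\qquad \mathcal D=12U+14,\qquad V=\mathcal W^2\mathcal D^2\log(\mathcal W^2\mathcal D).
$$
As in Qiu et al. (2024), $\mathcal F_n$ consists of the ReLU multi-layer perceptrons $f$ with $\mathcal D$ hidden layers of width at most $\mathcal W$ that satisfy $\|f\|_\infty\le B$, where $B$ bounds $|Y|$. The weights are unrestricted. The *entropy* $H$ is the least number with the following property: given any $2n$ points, there are at most $e^H$ members of $\mathcal F_n$ such that every $f\in\mathcal F_n$ is within $B/n$ of one of them at all these points.

A Mondrian partition starts from $[0,1]^p$ and evolves until time $\lambda>0$. Each box is cut at a rate equal to the sum of its side lengths, at a uniform position on a side chosen in proportion to its length. Take $M$ independent partitions, independent of the data, and let $w_m(x,x')$ indicate that $x$ and $x'$ share a cell of the $m$th. The forest kernel is $w=M^{-1}\sum_m w_m$. While $x$ and $x'$ share a box, cuts that separate them arrive at rate $\|x-x'\|_1$, whatever the box. This gives the formula of Balog et al. (2016),
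$$
\bar w(x,x'):=\mathbb E\,w(x,x')=e^{-\lambda\|x-x'\|_1}. \tag{1}
$$

### 2.2 RWN as weighted least squares

Fix $0<\tau<1$. The RWN estimator $\hat f$ is a measurable minimizer over $\mathcal F_n$ of
$$
R_{\tau,n}(f)=\frac\tau n\sum_{i}\{Y_i-f(X_i)\}^2+\frac{1-\tau}{n(n-1)}\sum_{i\ne j}\{Y_j-f(X_i)\}^2w(X_i,X_j).
$$
Expanding the squares gives, up to a term free of $f$,
$$
R_{\tau,n}(f)=\frac1n\sum_i\big\{a_if(X_i)^2-2(\tau\varepsilon_i+b_i)f(X_i)\big\}, \tag{2}
$$
where
$$
a_i=\tau+\frac{1-\tau}{n-1}\sum_{j:j\ne i}w(X_i,X_j)\in[\tau,1],\qquad
b_i=\tau f^*(X_i)+\frac{1-\tau}{n-1}\sum_{j:j\ne i}w(X_i,X_j)Y_j .
$$

For a fixed kernel $k$ with values in $[0,1]$, define the population counterparts
$$
a_k(x)=\tau+(1-\tau)\mathbb E\,k(x,X'),\qquad
g_k(x)=\frac{\tau f^*(x)+(1-\tau)\mathbb E\{k(x,X')Y'\}}{a_k(x)} .
$$
Then
$$
\mathbb E(a_i\mid X_i)=a_{\bar w}(X_i),\qquad \mathbb E\{b_i-a_i\,g_{\bar w}(X_i)\mid X_i\}=0. \tag{3}
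$$
Taking expectations in (2) shows that the population risk $R_\tau(f)=\mathbb E R_{\tau,n}(f)$ is minimized by $f_\tau^*=g_{\bar w}$, and that
$$
R_\tau(f)-R_\tau(f_\tau^*)=\int a_{\bar w}\,(f-f_\tau^*)^2\,d\mathbb P_X\le\|f-f_\tau^*\|^2. \tag{4}
$$

## 3 Theory

Call $g$ *$(\alpha,\gamma)$-Hölder* if $|g(x)-g(x')|\le\gamma\|x-x'\|_2^\alpha$ on $[0,1]^p$, where $0<\alpha\le1$ and $\gamma>0$. We use the assumptions of Qiu et al. (2024), with their labels.

- **(A1)** $f^*$ is $(\alpha,\gamma)$-Hölder.
- **(A2)** $X$ has a Lebesgue density bounded by $\bar p$.
- **(A3)** $f_\tau^*$ is $(\alpha,\gamma')$-Hölder.
- **(A4)** $|Y|\le B$.

The function $g_k$ is a weighted average of values of $f^*$. In particular, $|g_k|\le B$ under (A4). The Cauchy–Schwarz inequality and (1) bound its distance from $f^*$, which recovers Theorem 1 of Qiu et al. (2024).

**Theorem 1.** Under (A1) and (A2), both $\|f_\tau^*-f^*\|^2$ and $\mathbb E\|g_w-f^*\|^2$ are at most
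$$
\frac{1-\tau}{\tau}\,C_1\,\bar p\,\gamma^2\lambda^{-(p+2\alpha)},\qquad C_1=\int_{\mathbb R^p}e^{-\|u\|_1}\|u\|_2^{2\alpha}\,du .
$$

### 3.1 Oracle inequality

The following computation is the main step. Fix $f_0\in\mathcal F_n$ and put
$$
h=\hat f-f_0,\qquad h_i=h(X_i),\qquad r_i=b_i-a_if_0(X_i).
$$
Since $R_{\tau,n}(\hat f)\le R_{\tau,n}(f_0)$, identity (2) gives
$$
\sum_i\big(a_ih_i^2-2\tau\varepsilon_ih_i-2r_ih_i\big)\le0 .
$$
Using $a_i\ge\tau$ and $2r_ih_i\le\frac\tau2h_i^2+\frac2\tau r_i^2$, we obtain
$$
\sum_i\big(h_i^2-4\varepsilon_ih_i\big)\le\frac4{\tau^2}\sum_ir_i^2 . \tag{5}
$$

The left side of (5) is the ordinary least squares process evaluated at $h$. That process involves neither pairs nor the forest. The right side does not involve $\hat f$, so each $r_i$ can be bounded separately, and the dependence among them is irrelevant. The left side is controlled by one symmetrization.

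**Lemma 1.** Assume (A4), and fix $f_0\in\mathcal F_n$ and $t>0$. With probability at least $1-e^{-t}$, every $h\in\mathcal F_n-f_0$ satisfies
$$
\|h\|^2\le\frac3n\sum_i\{h(X_i)^2-4\varepsilon_ih(X_i)\}+\frac{784B^2(H+1+t)}n .
$$

Combining the two sides gives an oracle inequality, which needs no property of Mondrian partitions.

**Theorem 2.** Assume (A4). Let $w$ be the average of $M$ i.i.d. random kernels with values in $[0,1]$ and mean $\bar w$, independent of the data. Fix $f_0\in\mathcal F_n$ and $\pi\in(0,1)$, and put $t=\log(3n/\pi)$. With probability at least $1-\pi$,
$$
\|\hat f-g_{\bar w}\|^2\le\frac{C_2}{\tau^2}\left\{\|f_0-g_{\bar w}\|^2+B^2\Big(\frac{H+t}n+\frac tM\Big)\right\},
$$
where $C_2$ is an absolute constant.

### 3.2 Fast rate

It remains to insert the approximation error and the entropy of the networks.

**Lemma 2.** The following hold with an absolute constant $C$.

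(i) Under (A2), if $g$ is $(\alpha,\gamma)$-Hölder and $|g|\le B$, then some $f_0\in\mathcal F_n$ satisfies $\|f_0-g\|^2\le Cp\bar p\gamma^2(NU)^{-4\alpha/p}$.

(ii) $H\le C\mathcal W^2\mathcal D^2\log(n\mathcal W\mathcal D)$.

Part (ii) counts sign patterns directly. Passing through the pseudo-dimension would give $V\log n$, which is too large for the theorem. The $\log n$ in (ii), by contrast, can be absorbed by $V$ and the approximation term, and we reach the main result.

**Theorem 3.** Assume (A2)–(A4). For all $N,U,M\in\mathbb N^+$, $\lambda>0$ and $\pi\in(0,1)$, with probability at least $1-\pi$,
$$
R_\tau(\hat f)-R_\tau(f_\tau^*)\le C_3\left\{(NU)^{-4\alpha/p}+\frac Vn+\frac{\log(1/\pi)}n+\frac{\log(n/\pi)}M\right\},
$$
where $C_3$ depends only on $\tau,B,\gamma',p,\bar p$.

Theorem 3 of Qiu et al. (2024) assumes in addition that $n\gtrsim V$, and its last two terms are
$$
\frac{V\log(1/\pi)}n+\sqrt{\frac{\log\{n(n-1)/\pi\}}M}.
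$$
Our bound implies theirs. Indeed, $V\ge1$ and $n\le n(n-1)$. Also, the excess risk is at most $4B^2$ by (4), so our last term may be replaced by its minimum with $1$, and hence by its square root.

Write $\kappa_n=n^{-2\alpha/(p+2\alpha)}$ for the minimax rate. Adding the bias from Theorem 1 gives the rate for $f^*$.

**Corollary 1.** Assume (A1), (A2) and (A4). Fix $N\in\mathbb N^+$ and $c>0$. Let $U=\lceil n^{p/(2p+4\alpha)}\rceil$ and $\lambda\ge c\,n^{2\alpha/(p+2\alpha)^2}$. For $\pi\in(0,1)$, with probability at least $1-\pi$,
$$
\|\hat f-f^*\|^2\le C_4\left\{\kappa_n\log n+\frac{\log(1/\pi)}n+\frac{\log(n/\pi)}M\right\}.
$$
Moreover,
$$
\mathbb E\|\hat f-f^*\|^2\le C_4\,(\kappa_n+M^{-1})\log n .
$$
Here $C_4$ depends only on $\tau,B,\gamma,p,\bar p,N,\alpha,c$.

By the same comparison, this contains both assertions of Corollary 2 of Qiu et al. (2024). It does not need (A3), and the prediction error is of order $\kappa_n\log n$ once $M\gtrsim\kappa_n^{-1}$, where they require $M\gtrsim\kappa_n^{-2}$.

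## 4 An extension

This section is not needed for the results above. Theorem 2 allows arbitrary kernels, so it can be applied conditionally on the forest, with target $g_w$. The number of trees then drops out. For fixed width, the counting method of Goldberg and Jerrum (1995) also removes the logarithm from the entropy.

**Theorem 4.** Under the conditions of Corollary 1, for every $M\ge1$,
$$
\mathbb E\|\hat f-f^*\|^2\le C_5\,n^{-2\alpha/(p+2\alpha)},
$$
where $C_5$ depends only on $\tau,B,\gamma,p,\bar p,N,\alpha,c$.

## 5 Discussion

The proof rests on three features of RWN. Each term of the loss evaluates the network once, the ordinary squared loss supplies curvature $\tau$, and the forest is independent of the data. The argument therefore does not cover losses that couple $f(X_i)$ with $f(X_j)$, or forests grown from the training responses, and it gives no useful bound when $\tau=1/n$. We have not treated the manifold variant in Section 3.3 of Qiu et al. (2024), although Theorem 2 holds for every design distribution. Like the original bounds, ours show that the forest term preserves the optimal rate. They do not explain the gains over ordinary networks seen in experiments.

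## Supplementary material

Whenever (A4) is assumed, we divide the responses and the networks by $B$ and so take $B=1$. We may also suppose that the Hölder functions in (A1) and (A3) are bounded by $1$ everywhere, since clipping preserves the Hölder condition and changes them only on a $\mathbb P_X$-null set. All suprema below are of continuous functions of the network parameters, so they reduce to countable suprema and are measurable.

### S1 Proof of Theorem 1

By the definition of $g_k$,
$$
g_k(x)-f^*(x)=\frac{1-\tau}{a_k(x)}\,\mathbb E\big[k(x,X')\{f^*(X')-f^*(x)\}\big].
$$
Apply the Cauchy–Schwarz inequality, then $(1-\tau)\mathbb Ek(x,X')\le a_k(x)$, $a_k\ge\tau$ and (A1). This gives
$$
\{g_k(x)-f^*(x)\}^2\le\frac{1-\tau}\tau\,\gamma^2\,\mathbb E\big[k(x,X')\|X'-x\|_2^{2\alpha}\big].
$$
For $k=\bar w$, the last expectation is at most $\bar p\,C_1\lambda^{-(p+2\alpha)}$ by (1) and (A2). It is linear in $k$, so the same bound holds for $k=w$ after averaging over the forest. Integrate over $x$. ∎

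### S2 Proof of Lemma 1

Write $h_i=h(X_i)$, and note that $|h_i|\le2$ and $|\varepsilon_i|\le2$. We must bound
$$
\Delta=\sup_{h\in\mathcal F_n-f_0}\sum_i\big(\|h\|^2-3h_i^2+12\varepsilon_ih_i\big).
$$
Put $u_i=2h_i^2-12\varepsilon_ih_i$, and define $h_i'$ and $u_i'$ in the same way from an independent copy of the sample. Because $\mathbb E(\varepsilon_i'h_i')=0$, the $i$th summand of $\Delta$ is the conditional mean of $u_i'-u_i-h_i^2-h_i'^2$ given the original sample.

Exchanging the $i$th observation with its copy preserves the joint law, reverses the sign of $u_i'-u_i$ and fixes $h_i^2+h_i'^2$. So, with $\theta=1/784$ and independent uniform signs $s_i$, Jensen's inequality gives
$$
\mathbb Ee^{\theta\Delta}\le\mathbb E\sup_he^{\theta G(h)},\qquad G(h)=\sum_i\big\{s_i(u_i'-u_i)-h_i^2-h_i'^2\big\}.
$$

Condition on both samples. For a fixed $h$ we have $|u_i|\le28|h_i|$ and $|u_i'|\le28|h_i'|$. Since $28^2=1/\theta$,
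$$
\mathbb E_s\,e^{\theta s_i(u_i'-u_i)}\le e^{\theta^2(u_i'-u_i)^2/2}\le e^{\theta(h_i^2+h_i'^2)} .
$$
Thus $\mathbb E_s\,e^{\theta G(h)}\le1$.

On $[-2,2]^{2n}$, the partial derivatives of $G$ in the values $h_i,h_i'$ are at most $8+24+4=36$ in absolute value. Moving all $2n$ values by at most $1/n$ therefore changes $G$ by at most $72$. By the definition of $H$, $\sup_hG(h)$ is at most $72$ plus a maximum over at most $e^H$ functions that do not depend on the signs. Hence
$$
\mathbb Ee^{\theta\Delta}\le e^{H+72\theta}\le e^{H+1}.
$$
Markov's inequality gives $\Delta\le784(H+1+t)$ with probability at least $1-e^{-t}$. ∎

### S3 Proof of Theorem 2

We use the inequality of McDiarmid (1989): *if a function $\rho$ of independent variables changes by at most $c_l$ when the $l$th variable is changed, then $(\rho-\mathbb E\rho)^2\le\frac t2\sum_lc_l^2$ with probability at least $1-2e^{-t}$.*

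Let $g=g_{\bar w}$. Split $r_i=\rho_i+a_i(g-f_0)(X_i)$, where
$$
\rho_i=b_i-a_ig(X_i)=\tau(f^*-g)(X_i)+\frac{1-\tau}{(n-1)M}\sum_{j:j\ne i}\sum_{m=1}^Mw_m(X_i,X_j)\{Y_j-g(X_i)\}.
$$
Given $X_i$, this variable has mean zero by (3). Changing one of the other $n-1$ observations moves it by at most $4/(n-1)$, and changing one $w_m$ moves it by at most $4/M$. By McDiarmid's inequality and a union bound, with probability at least $1-2ne^{-t}$,
$$
\max_i\rho_i^2\le8t\Big(\frac1{n-1}+\frac1M\Big)\le16t\Big(\frac1n+\frac1M\Big). \tag{6}
$$

The variables $v_i=(g-f_0)^2(X_i)/4$ are independent and lie in $[0,1]$, where $e^v\le1+2v$. Hence $\mathbb E\exp(\sum_iv_i)\le\exp(2n\mathbb Ev_1)$. By Markov's inequality, with probability at least $1-e^{-t}$,
$$
\frac1n\sum_i(g-f_0)^2(X_i)\le2\|f_0-g\|^2+\frac{4t}n . \tag{7}
$$

With probability at least $1-(2n+2)e^{-t}\ge1-\pi$, the bounds (6), (7) and Lemma 1 all hold. On that event, (5) and $r_i^2\le2\rho_i^2+2(g-f_0)^2(X_i)$ yield
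$$
\|\hat f-f_0\|^2\le\frac{12}{\tau^2}\Big(4\|f_0-g\|^2+\frac{40t}n+\frac{32t}M\Big)+\frac{784(H+1+t)}n .
$$
Since $t\ge1$, the triangle inequality completes the proof. ∎

### S4 Proof of Lemma 2

We quote two results on ReLU networks.

> **Approximation** (Shen et al., 2020, Theorem 1.1). For an $(\alpha,\gamma)$-Hölder function $g$ and $N,L\in\mathbb N^+$, some network $\phi$ of width at most $12\max\{p\lfloor N^{1/p}\rfloor,N+1\}$, with at most $12L+14$ hidden layers, satisfies $\|\phi-g\|_{L_2([0,1]^p)}\le19\sqrt p\,\gamma\,(NL)^{-2\alpha/p}$.

> **Counting** (Bartlett et al., 2019, the growth function bound in Theorem 7). Fix an architecture with $S$ parameters and $L$ layers, counting the linear output unit. Connections may skip layers. On any $m\ge SL$ inputs, the vector of indicators $\mathbb I\{\text{output}>0\}$ takes at most $(4emL)^{SL}$ values as the parameters vary.

(i) For $U\ge2$, apply the approximation theorem with $L=U-1\ge U/2$. Then append clipping layers $u\mapsto\sigma(u+1)-\sigma(u-1)-1$ until the depth is $\mathcal D$. The result lies in $\mathcal F_n$ and is pointwise no farther from $g$, so (A2) gives the claim.

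For $U=1$ the quoted theorem leaves no layer for clipping, so we use a direct construction in the spirit of Shen et al. (2019). Let $q=\lfloor N^{1/p}\rfloor\ge N^{1/p}/2$ and $Q=q^p\le N$. Cut the cube into $Q$ blocks of side $q^{-1}$, and each block into $Q$ cells of side $q^{-2}$. For small $\eta>0$, the staircase
$$
\psi(u)=\eta^{-1}\sum_{j=1}^{q-1}\{\sigma(u-j+\eta)-\sigma(u-j)\}
$$
equals $\lfloor u\rfloor$ on $[0,q)$ outside the intervals $(j-\eta,j)$. Two layers of width at most $2pq$ compute $d_l=\psi(qx_l)$ and $\psi(q^2x_l-qd_l)$ for $l\le p$. Outside a set $E_\eta$ whose volume tends to zero with $\eta$, these are the first two base-$q$ digits of $x_l$. Linear combinations of the digits give the index $\mu$ of the block and the index $\nu$ of the cell within it, both in $\{0,\ldots,Q-1\}$.

A third layer computes $\sigma(\mu-j)$ and $\sigma(\nu-j)$ for $0\le j<Q$. By linear interpolation, any function of $\mu$ alone or of $\nu$ alone is affine in these. Let $T(\mu,\nu)\in[0,2]$ be the value of $1+g$ at the centre of the cell. A fourth layer computes
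$$
T(\mu,\nu)-1=-1+\sum_{j=0}^{Q-1}\sigma\big(T(\mu,j)-2\,\mathbb I\{\nu\ne j\}\big),
$$
and the remaining layers clip. The width is at most $\max\{2pq,2N\}\le\mathcal W$. The error is at most $4\sqrt p\,\gamma N^{-2\alpha/p}$ outside $E_\eta$ and at most $2$ on it. Taking $\eta$ small and using (A2) proves (i).

(ii) Add an input $y$ connected to the output unit, so that the network can compute $f(x)-y$. This architecture has $L=\mathcal D+1$ layers and, since $p\le\mathcal W$, it has $S\le2\mathcal W^2\mathcal D$ parameters. Given $x_1,\ldots,x_{2n}$, consider the pattern
$$
\big(\mathbb I\{f(x_i)>j/n\}:\ 1\le i\le2n,\ j\in\mathbb Z,\ |j|<n\big). \tag{8}
$$
Two members of $\mathcal F_n$ with the same pattern differ by at most $1/n$ at every $x_i$, so one representative of each pattern suffices. Pad the list of inputs $(x_i,j/n)$ to length $m=4n^2SL$. The counting bound gives $H\le SL\log(16en^2SL^2)$, which proves (ii). ∎

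### S5 Proofs of Theorem 3 and Corollary 1

Let $\delta=(NU)^{-4\alpha/p}$ and $K=\mathcal W^2\mathcal D^2$. Since $\log u\le u$ and $1/\delta\le(\mathcal W\mathcal D)^4$,
$$
\log(n\mathcal W\mathcal D)=\log\frac{n\delta}K+\log\frac{(\mathcal W\mathcal D)^3}\delta\le\frac{n\delta}K+7\log(\mathcal W\mathcal D).
$$
Lemma 2(ii) therefore gives, with an absolute constant $C$,
$$
\frac{H+\log(3n)}n\le C\Big(\delta+\frac Vn\Big). \tag{9}
$$

For Theorem 3, choose $f_0$ by Lemma 2(i) with $g=f_\tau^*$. Apply Theorem 2, and then use (4), (9) and $\log(3n/\pi)\le3\log(n/\pi)$. ∎

For Corollary 1, choose $f_0$ by Lemma 2(i) with $g=f^*$. From here on, $\lesssim$ hides constants that depend only on $\tau,B,\gamma,p,\bar p,N,\alpha,c$. The choices of $U$ and $\lambda$ give
$$
\delta\le\kappa_n,\qquad U^2\le4n\kappa_n,\qquad V/n\lesssim\kappa_n\log n,\qquad\lambda^{-(p+2\alpha)}\lesssim\kappa_n .
$$
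By Theorem 1, $\|f_\tau^*-f^*\|^2\lesssim\kappa_n$, and so $\|f_0-f_\tau^*\|^2\lesssim\kappa_n$. Theorem 2, (9) and the triangle inequality give the first assertion. Integrating this tail bound gives the second. ∎

### S6 Proof of Theorem 4

We use Warren's bound in the form given by Anthony and Bartlett (1999, Theorem 8.3): *for $m\ge S$ polynomials $P_l$ of degree at most $d$ in $S$ real variables, where $d\ge1$, the vector $(\mathbb I\{P_l>0\})_{l\le m}$ takes at most $2(2emd/S)^S$ values.*

Fix $x_1,\ldots,x_{2n}$. There are $2^{\mathcal W\mathcal D}$ ways to declare each hidden neuron on or off, that is, to replace its activation by the identity or by zero. For each declaration and each $x_i$, the inputs to the neurons and the differences $f(x_i)-j/n$ become polynomials of degree at most $\mathcal D+1$ in the $S\le2\mathcal W^2\mathcal D$ parameters. In total there are at most $m=2n\,2^{\mathcal W\mathcal D}(\mathcal W\mathcal D+2n)$ polynomials, and $m\ge S$.

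Their signs determine the true states of the neurons layer by layer, because a declaration that is correct in the earlier layers gives the true inputs to the next one. They therefore determine the pattern (8). By Warren's bound,
$$
H\lesssim\mathcal W^2\mathcal D(\mathcal W\mathcal D+\log n).
$$
Here $\mathcal W$ is fixed, and $U\ge n^{1/6}$ gives $\log n\le6U$. Hence $H+\log n\lesssim U^2\lesssim n\kappa_n$.

Now condition on the forest. The kernel $w$ is then deterministic, so it is the average of $n$ i.i.d. copies of itself. Theorem 2 thus applies with $n$ in place of $M$ and with target $g_w$. Take $f_0$ as in the proof of Corollary 1. Integrating the tail bound and using the triangle inequality, we get
$$
\mathbb E\big(\|\hat f-f^*\|^2\mid\text{forest}\big)\lesssim\|f_0-f^*\|^2+\|g_w-f^*\|^2+\frac{H+\log n}n .
$$
The first and third terms are $\lesssim\kappa_n$. By Theorem 1, so is the expectation of the second. ∎
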